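# All-or-Nothing Learning of Deep Random Sign Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold network with $P$ weights can be learned from $O(P\log P)$ examples, and specially constructed networks need that many. We ask how many are needed for a typical deep network and determine the answer, including its constant, for fully-connected sign networks with Gaussian weights. The networks have width $N$, depth $\log\log N\ll L\le N^{o(1)}$, and $N$ outputs, of which each example reveals one. With $(1-\varepsilon)P\log_2N$ examples, no algorithm predicts better than chance, even if it chooses the examples adaptively. With $(1+\varepsilon)P\log_2N$ random examples, the Bayes error tends to zero. Label noise divides this threshold by the capacity of the noise channel. The results follow from a bound on the Gaussian volume of the networks that correlate with any given function. The same bound shows that a description with fewer than $(1-\varepsilon)\log_2N$ bits per weight retains no correlation with the network, so that plain rounding is an asymptotically optimal compression scheme.

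## 1 Introduction

The classical way to estimate how much data a neural network needs is to count the labelings that it can produce [8]. For threshold networks with $P$ weights and $U$ neurons, this gives $O(P\log U)$ examples [4]. The logarithm cannot be removed in the worst case [13], but the proof relies on designed weights and inputs. How such bounds compare with the sample complexity of a randomly drawn target is an old question [11]. For parity machines with one hidden layer, replica calculations predict that generalization is impossible up to a sample size that grows with the VC dimension [17].

For deep fully-connected targets with Gaussian weights, much less is known. When the sample size is proportional to the width $N$, the Bayes error was predicted in [9], and the underlying reduction to a linear model was proved in [6]. In that regime only the linear part of the target is learned. Formulas for order $N^2$ examples have been derived for one hidden layer with quadratic activation [14] and, by methods of statistical physics, for more general networks of fixed depth [3]. Information-theoretic upper bounds for deep targets are given in [12], while the lower bounds of [22] concern a different generative model and lie far below $P$. Closest to our setting, Das et al. [10] show that deep random sign networks are hard to learn with statistical queries and that their outputs on about $N^{1/4}$ inputs are nearly independent. None of these results locates the sample size at which a deep random network becomes learnable.

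We locate it for sign networks with many outputs, where each example is labeled by one of them. This is the usual setting of multi-task learning with a shared representation. Our main result, Thm. 7, states that the Bayes error drops from $1/2$ to $0$ at
$$k_*=(1+o(1))\,P\log_2N$$
examples. This is also the point at which the counting bound falls below $2^k$. Typical networks therefore attain that bound, including its logarithm and its constant. The result holds for uniform inputs and, at depth $L\gg\log N$, for every sufficiently diffuse distribution on the Boolean cube.

The main step is to show that a weak predictor of the outputs nearly determines the weights. A noisy copy of the weights leaves many candidates for the hidden signals of an input. Depth drives these candidates apart, so that a weak predictor narrows them down to a short list. The hidden signals in turn yield a better copy of the weights. Repeating this step takes us from precision $N^{-o(1)}$ to $N^{-1+o(1)}$ with only $o(P\log N)$ bits of additional information.

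## 2 Hidden signals in Gaussian sign networks

### 2.1 Background and notation

We consider networks with inputs $x^{(0)}=x\in Q=\{\pm1\}^N$, $L$ hidden layers of width $N$, and $r\le N$ outputs:
$$x^{(l)}=\operatorname{sgn}\big(W^{(l)}x^{(l-1)}\big),\quad l=1,\dots,L+1,\qquad f_\theta(x)=x^{(L+1)}\in\{\pm1\}^r .$$
The vector $\theta$ collects all $P=LN^2+rN$ weights. Its law $\gamma$ is standard Gaussian. Inputs are drawn from a distribution $\mu$ on $Q$. Throughout, $N\to\infty$, $L=N^{o(1)}$, and one of the following holds:

- **(U)** $\mu$ is uniform and $L/\log\log N\to\infty$.
- **(D)** Independent $x,x'\sim\mu$ satisfy $\mathbb P(x=\pm x')=o(N^{-4})$, and $L/\log N\to\infty$.

A *predictor* is any function $\phi:Q\to[-1,1]^r$. We measure its quality by
$$\operatorname{Cor}(f_\theta,\phi)=\tfrac1r\,\mathbb E_{x\sim\mu}\langle f_\theta(x),\phi(x)\rangle .$$
If $\phi$ takes values in $\{\pm1\}^r$, its error on a random input and a random output coordinate is $(1-\operatorname{Cor})/2$.

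We write $\Lambda=\log N$ for the natural logarithm and $\rho(y,y')=\langle y,y'\rangle/N$. The quantity $D(y,y')=(1-|\rho(y,y')|)/2$ is the relative Hamming distance from $y$ to $\{y',-y'\}$. The parameters $\beta,\delta,\varepsilon,\eta\in(0,1)$ are fixed, and $C,c$ denote absolute constants. Statements are made for large $N$.

We use the exact finite-width law of a layer, which depends on the incoming signals only through their scalar products [5, Prop. 2]. For fixed $y_1,\dots,y_n\in Q$, the rows of $\operatorname{sgn}(W[y_1,\dots,y_n])$ are independent copies of
$$\operatorname{sgn}(Y),\qquad Y\sim\mathcal N(0,G),\qquad G_{ii'}=\rho(y_i,y_{i'}).\tag{1}$$
Their covariance is $\kappa(G)$, where $\kappa(\rho)=\frac2\pi\arcsin\rho$ acts entrywise. All proofs are in the supplementary material.

### 2.2 Pairs of signals

Two fixed inputs are driven apart within $O(\log\log N)$ layers [10]. We need this for exponentially many signals at once, and with adversarial errors in every layer.

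**Proposition 1.** *Let $\Lambda\le B\le N/\Lambda^2$. Let $\mathcal Y_0,\dots,\mathcal Y_L\subset Q$ have at most $e^B$ elements each, where $\mathcal Y_l$ is determined by $W^{(1)},\dots,W^{(l)}$. Call a sequence $y^{(l)}\in\mathcal Y_l$ admissible if each $y^{(l)}$, $l\ge1$, is within Hamming distance $B$ of $\operatorname{sgn}(W^{(l)}y^{(l-1)})$. There is $T=\log_2\log_2N+O_\beta(1)$ such that, with probability at least $1-2Le^{-B}$, any two admissible sequences satisfy*
$$D(y^{(l)},y'^{(l)})>(\Lambda B/N)^2\quad\Longrightarrow\quad|\rho(y^{(l')},y'^{(l')})|\le\beta\ \text{ for all } l+T\le l'\le L .$$

The errors of interest come from perturbing the weights by a relative amount $\tau$ in the range
$$N^{-1+\varepsilon}\le\tau\le rN^{-1-\varepsilon}.\tag{2}$$
All $o(\cdot)$ terms below are uniform over this range. A *$\tau$-path* of a network at $x$ is a sequence of sign vectors $y^{(0)}=x,y^{(1)},\dots,y^{(L+1)}$ in which each $y^{(l)}$ is within Hamming distance $N\tau$ of $\operatorname{sgn}(W^{(l)}y^{(l-1)})$.

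**Corollary 2.** *There is $T=O(\log\log N)$ such that, for fixed $x$ and $\tau$ as in (2), the following holds with probability at least $1-\exp(-N^\varepsilon)$. For every $v\in[-1,1]^r$, the $\tau$-paths at $x$ with $\langle y^{(L+1)},v\rangle\ge\beta r$ have at most*
$$\exp\big(N^{o(1)}(1+N\tau^2)\big)$$
*different initial segments $(y^{(1)},\dots,y^{(L-T)})$.*

Describing an arbitrary $\tau$-path takes at least of order $N\tau$ bits per layer. Any vector that correlates with its output reduces this cost by a power of $N$.

### 2.3 Many signals

To estimate weights from hidden signals, we need the signals to be spread over almost all directions. Let $l_0=0$ in case (U) and $l_0=\lceil16\Lambda\rceil$ in case (D). In both cases $l_0=o(L)$.

**Proposition 3.** *Let $x_1,\dots,x_n\sim\mu$ be independent, with $n\le N^2/\Lambda^3$. With probability $1-o(1)$, for every $l_0\le l\le L$ the unit vectors $u_i=x_i^{(l)}/\sqrt N$ have the following properties.*

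*(a) $|\langle u_i,u_{i'}\rangle|\le C\sqrt{\Lambda/N}$ for $i\ne i'$.*

*(b) $\|\sum_{i\in S}u_iu_i^\top\|\le C(1+|S|\Lambda/N)$ for every $S\subset[n]$.*

*(c) For every $S$ with $|S|\ge N\Lambda$, the matrix $\sum_{i\in S}u_iu_i^\top$ has at most $5N/\log\Lambda$ eigenvalues below $|S|/(N\Lambda)$.*

That depth improves the conditioning of Gram matrices is known for networks that are wide compared with the data set [1]. Here the data set is much larger than the width. The bounds hold for all subsets, which matters because the predictor will decide which inputs we can use. The sharp constant comes from part (c), where only $o(N)$ directions are lost.

## 3 The volume of networks that correlate with a predictor

### 3.1 Refining a noisy copy of the weights

Let $\xi\sim\gamma$ be independent of $\theta$ and put $c_\tau=\sqrt{1-\tau^2}$. The *noisy copy* of $\theta$ at scale $\tau$ is $a=c_\tau\theta+\tau\xi$. With $g=\tau\theta-c_\tau\xi$ we have
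$$\theta=c_\tau a+\tau g,$$
where $a$ and $g$ are independent standard Gaussian vectors. We estimate $g$ with the help of
$$n=\lceil N^{1+\varepsilon/2}/\tau\rceil\tag{3}$$
auxiliary inputs. By (2), $n\le 2N^{2-\varepsilon/2}$. We begin with a single layer.

**Proposition 4.** *Let $\tau,n$ satisfy (2) and (3), and let $u_1,\dots,u_n$ be fixed unit vectors with properties (a)–(c). Let $a_j,g_j\in\mathbb R^N$, $j\le N$, be independent standard Gaussian vectors, and let $s_{ji}=\operatorname{sgn}\langle c_\tau a_j+\tau g_j,u_i\rangle$. There is an estimator $\hat g_j(S)$, computed from $a_j$ and $(u_i,s_{ji})_{i\in S}$ alone, such that, uniformly in the $u_i$,*
$$\mathbb E\max_{|S|\ge\beta n}\ \sum_{j=1}^N|\hat g_j(S)-g_j|^2=o(N^2).$$

The estimator treats a sign as a noisy linear measurement, as in [18]. Improving such an estimate scale by scale is familiar from one-bit compressed sensing [2]. The additional difficulty here is that $S$ may be chosen after all signs have been seen.

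Cor. 2 supplies the hidden signals that this estimator needs.

**Proposition 5.** *Let $\tau,n$ satisfy (2) and (3), and let $X=(x_1,\dots,x_n)\sim\mu^n$ be independent of $(\theta,a)$. There are lists $\mathcal L(a,X,\phi)\subset\mathbb R^P$ with at most $e^P$ elements, and an event $\mathcal E$ of probability $1-o(1)$ determined by $(\theta,a,X)$, such that the following holds on $\mathcal E$. For every predictor $\phi$ with $\langle f_\theta(x_i),\phi(x_i)\rangle\ge\beta r$ for at least $\beta n$ indices $i$, some $\hat\theta\in\mathcal L(a,X,\phi)$ satisfies*
$$|\hat\theta-\theta|^2\le\delta\tau^2P .$$

### 3.2 Combining the scales

Without a predictor, improving the precision of $P$ Gaussian weights by a factor $K$ costs about $P\log K$ nats. Prop. 5 lowers the cost to $O(P)$ for any fixed $K$. Summing this saving over the scales in (2) gives the volume bound.

**Theorem 6.** *For all $\eta,\varepsilon$ there is a set $\Theta\subset\mathbb R^P$ with $\gamma(\Theta)\to1$ such that, for every predictor $\phi$,*
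$$\gamma\{\theta\in\Theta:\ \operatorname{Cor}(f_\theta,\phi)\ge\eta\}\le\left(\frac{N^\varepsilon}{r}\right)^{P}.$$

No restriction is placed on the form of $\phi$. The exponent also does not depend on $\eta$, which is the reason for the abrupt transition below.

## 4 Sample complexity and compression

An *example* consists of a query $(x,j)\in Q\times[r]$ and the label $f_\theta(x)_j$, flipped independently with a fixed probability $\nu\in[0,1/2)$. In a *random example*, $x\sim\mu$ and $j$ is uniform. With $H_2$ the binary entropy in bits, set
$$k_*=\frac{P\log_2r}{1-H_2(\nu)} .$$

**Theorem 7.** *Let $\theta\sim\gamma$.*

*(i) Let $r\ge N^{\alpha}$ for a fixed $\alpha>0$. If a possibly randomized algorithm makes at most $(1-\varepsilon)k_*$ adaptive queries and returns a predictor $\phi$, then $\operatorname{Cor}(f_\theta,\phi)\to0$ in probability.*

*(ii) Let $r=N^{1-o(1)}$. Given at least $(1+\varepsilon)k_*$ random examples, the expected error of the Bayes classifier with respect to $f_\theta$ tends to $0$.*

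For $r=N^{1-o(1)}$, this is an all-or-nothing transition of the kind known from sparse estimation [16, 19]. We deduce (ii) from (i) by an area argument, as is common in that literature. Since (i) allows adaptive queries and (ii) does not use them, active learning gives no saving to first order.

The volume bound applies equally to an algorithm that sees the weights and has to compress them.

**Corollary 8.** *Let $r=N^{1-o(1)}$. If a predictor $\phi$ is decoded from a string of at most $(1-\varepsilon)P\log_2N$ bits that depends arbitrarily on $\theta$, then $\operatorname{Cor}(f_\theta,\phi)\to0$ in probability. Conversely, rounding each weight to $(1+\varepsilon)\log_2N$ bits gives a network whose expected error tends to $0$.*

For this ensemble, pruning, vector quantization and distillation into another architecture can therefore save only a vanishing fraction of the bits used by rounding.

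## 5 Discussion

We have determined the sample complexity of deep Gaussian sign networks with many outputs up to a factor $1+o(1)$. It equals the value given by counting labelings, divided by the capacity of the label channel. The proof uses only the exact law of each layer and needs no replica or Gaussian equivalence assumption.

The result has three limitations. First, the constant is sharp only for $r=N^{1-o(1)}$ outputs. For $r=N^\alpha$, our lower bound has the order $P\log N$ of the counting bound but is smaller by the factor $\alpha$. For a single output it gives nothing, because one bit cannot distinguish exponentially many $\tau$-paths. Second, we assume $L=N^{o(1)}$. At larger depth the counting bound is $P\log_2(NL)$, and we do not know whether it is attained. Third, the upper bound is information-theoretic. The statistical query bounds of [10] suggest that efficient algorithms cannot reach it.

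## Supplementary material

Besides the scalar inequalities of Hoeffding, Chernoff and Bernstein [21], we use four published results.

- **(T1)** [7, Thm. 1] If $Y\sim\mathcal N(0,G)$ has unit variances and $G\preceq pI$, then $\mathbb E\prod_ih_i(Y_i)\le\prod_i(\mathbb E\,h_i(Y_i)^p)^{1/p}$ for nonnegative $h_i$.
- **(T2)** [15] For a standard Gaussian vector $\omega$ and a Borel set $\mathcal A$, $\mathbb P(\operatorname{dist}(\omega,\mathcal A)\ge t)\le e^{-t^2/4}/\mathbb P(\omega\in\mathcal A)$.
- **(T3)** [20, Thm. 5.1.1] Independent positive semidefinite $n\times n$ matrices with $\|Z_j\|\le R$ satisfy $\mathbb E\|\sum_jZ_j\|\le2\|\sum_j\mathbb EZ_j\|+R\log n$.
- **(T4)** [8] Homogeneous halfspaces induce at most $(ek/N)^N$ labelings of $k\ge N$ points in $\mathbb R^N$.

### A Proof of Proposition 1

Put $F(d)=\frac2\pi\arcsin\sqrt d$ on $[0,\frac12]$, $b=B/N$, and $d_*=(\Lambda b)^2\le\Lambda^{-2}$.

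Condition on the first $l-1$ layers and fix $y,y'\in\mathcal Y_{l-1}$. By (1), the Hamming distance of their images is $\operatorname{Bin}(N,q)$ with $\min(q,1-q)=F(D(y,y'))$. By Bernstein's inequality it is within $\sqrt{6Nq(1-q)B}+3B$ of its mean, except with probability $2e^{-3B}$. Take a union bound over $e^{2B}$ pairs and $L$ layers. With the stated probability, $d_l=D(y^{(l)},y'^{(l)})$ then satisfies, for all admissible sequences,
$$d_l\ge F(d_{l-1})-\sqrt{6bF(d_{l-1})}-5b .$$
Here we used that $q\mapsto\min(q,1-q)$ is $1$-Lipschitz and that the two sequences make at most $2B$ errors in layer $l$.

If $d_{l-1}>d_*$, then $F(d_{l-1})\ge\frac2\pi\Lambda b$. Hence, with $\zeta=C\Lambda^{-1/2}$,
$$d_l\ge(1-\zeta)F(d_{l-1})\ge\tfrac12\sqrt{d_{l-1}}>d_* .\tag{4}$$
Suppose that $d_l>d_*$. Then $d_l\ge1/N$, and (4) applies in all later layers. It gives $4d_{l+t}\ge(4d_l)^{2^{-t}}\ge\frac12$ for all $t\ge\log_2\log_2N$.

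The function $F$ is continuous and increasing, with $F(d)>d$ on $(0,\frac12)$. A fixed number of iterations of $F$ therefore maps $\frac18$ above $(1-\beta)/2$. For large $N$ the same is true of $(1-\zeta)F$. Applying this to the last steps before layer $l'$ gives $|\rho(y^{(l')},y'^{(l')})|\le\beta$. ∎

### B Proof of Corollary 2

Let $\mathcal Y_l$ be the set of values that $\tau$-paths at $x$ take in layer $l$. Each step allows at most $(N+1)^{N\tau}$ choices, so $|\mathcal Y_l|\le e^B$ with $B=2(L+1)N\tau\Lambda$. By (2), $B\le rN^{-\varepsilon+o(1)}$. Apply Prop. 1 with $\beta^2/4$ in place of $\beta$, which defines $T$.

In the output layer, apply Hoeffding's inequality to all pairs $y,y'\in\mathcal Y_L$. Except with probability $2e^{-B}$, the scalar product of their images is within $C\sqrt{rB}=o(r)$ of $r\kappa(\rho(y,y'))$. The errors of two paths in this layer change it by at most $4N\tau=o(r)$. The total failure probability is at most $2(L+1)e^{-B}\le\exp(-N^\varepsilon)$.

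Call two paths *far* if $D(y^{(l)},y'^{(l)})>d_*=(\Lambda B/N)^2$ for some $l\le L-T$. Since $|\kappa(\rho)|\le|\rho|$, the outputs of far paths have scalar product at most $\beta^2r/2$.

We now argue as in the Johnson bound for codes. Among the paths with $\langle y^{(L+1)},v\rangle\ge\beta r$, choose a maximal family of pairwise far ones. Let it have $M$ members, and let $z$ be the sum of their outputs. Then
$$(M\beta r)^2\le\langle z,v\rangle^2\le r\,(Mr+M^2\beta^2r/2),$$
so $M\le2/\beta^2$. By maximality, each path under consideration is not far from some member. In every layer $l\le L-T$ it is then within Hamming distance $Nd_*$ of that member or of its negative. The number of initial segments is thus at most
$$\frac2{\beta^2}\Big(2(N+1)^{Nd_*}\Big)^L .$$
Since $L=N^{o(1)}$ and $Nd_*=N^{1+o(1)}\tau^2$, the claim follows. ∎

### C Proof of Proposition 3

Let $G^{(l)}$ be the Gram matrix of the $u_i$ in layer $l$, and let $G^{(l)}_S$ be its restriction to $S$. In case (U), the inputs themselves have the law (1) with Gram matrix $G^{(-1)}=I$.

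**Parts (a) and (b).** Condition on layer $l-1$ and fix a nonempty $S$. Write $G=G_S^{(l-1)}$ and $p=\|G\|$. By (T1),
$$\mathbb Ee^{\langle v,\operatorname{sgn}Y\rangle}\le\prod_i\cosh(pv_i)^{1/p}\le e^{p|v|^2/2}.$$
Bernstein's inequality for the squares $\langle v,\operatorname{sgn}Y\rangle^2$, applied on a $\frac14$-net of the sphere, gives
$$\mathbb P\big(\|G^{(l)}_S-\kappa(G)\|>tp\big)\le2\cdot9^{|S|}e^{-cNt^2},\qquad t\le1 .$$
Put $t_S=C_1\sqrt{|S|\Lambda/N}$ and call $S$ *small* if $t_S\le\frac1{10}$. For a large constant $C_1$, the bound at $t=t_S$ is at most $N^{-4|S|}$. There are at most $N^{2s}$ sets of size $s$. Hence, with probability $1-o(1)$, the deviation is at most $t_Sp$ for all small $S$ and all layers.

Let $E=G-I$, and suppose that its entries are at most $\frac1{10}$ in absolute value. Since $|\kappa(\rho)-\frac2\pi\rho|\le|\rho|^3$, the matrix $\kappa(G)-I-\frac2\pi E$ is dominated entrywise in absolute value by $\frac1{10}E\circ E$. Moreover $E\circ E=E\circ G$, and entrywise multiplication by a correlation matrix does not increase the operator norm. Therefore
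$$\|G_S^{(l)}-I\|\le\big(\tfrac2\pi+\tfrac1{10}\big)\|E\|+t_S(1+\|E\|)\le0.9\,\|E\|+t_S .\tag{5}$$

In case (U), induction from $G^{(-1)}=I$ gives $\|G^{(l)}_S-I\|\le10t_S$ for all small $S$. At each step, the sets of size two supply the required bound on the entries.

In case (D), with probability $1-o(1)$ no two inputs are equal or opposite. Apply Prop. 1 to their signals, with $B=2\Lambda$ and $\beta=\frac1{10}$. Here $(\Lambda B/N)^2<1/N$, so the entry bound holds from layer $T=O(\log\log N)$ on. Starting from $\|E\|\le|S|\le N$, (5) gives $\|G_S^{(l)}-I\|\le11t_S$ for $l\ge T+15\Lambda$.

In both cases, $\|G_S^{(l)}-I\|\le11t_S$ for all small $S$ and all $l\ge l_0-1$. Sets of size two give (a). Splitting an arbitrary $S$ into $O(1+|S|\Lambda/N)$ small sets gives (b).

**Part (c).** Condition on a layer $l-1$ whose Gram matrix satisfies (a) and (b). Fix $S$ with $s=|S|\ge N\Lambda$, and again write $G=G_S^{(l-1)}$. The $N$ rows of the signal matrix of layer $l$, restricted to $S$, are independent copies of $R=\operatorname{sgn}(Y)$. Here $Y=G^{1/2}\omega$ with $\omega$ standard Gaussian. We claim that every subspace $V\subset\mathbb R^s$ of dimension at most $N$ satisfies
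$$\mathbb P\big(\operatorname{dist}(R,V)<\sqrt s/4\big)\le16e^{-cN/\Lambda}.\tag{6}$$

Let $\Pi$ be the projector onto $V$. By (a),
$$\mathbb E|\Pi R|^2=\operatorname{tr}(\Pi\kappa(G))\le\tfrac2\pi s+\sqrt N\,\big\|\kappa(G)-\tfrac2\pi G\big\|_F\le\tfrac2\pi s+\sqrt N\big(\sqrt s+Cs(\Lambda/N)^{3/2}\big).$$
This is $(\frac2\pi+o(1))s$. Since $|R|^2=s$, Markov's inequality gives $\operatorname{dist}(R,V)\ge\sqrt s/2$ with probability at least $\frac18$.

Put $b=10^{-4}$. With probability at least $\frac{15}{16}$, at most $16bs$ coordinates satisfy $|Y_i|\le b$. The set $\mathcal A$ of $\omega$ with both properties has probability at least $\frac1{16}$. Define $t$ by $t^2\|G\|=b^3s$, so that $t^2\ge cN/\Lambda$ by (b). Moving $\omega\in\mathcal A$ by at most $t$ changes at most $bs$ coordinates of $Y$ by more than $b$. It therefore changes at most $17bs$ signs and moves $R$ by at most $2\sqrt{17bs}\le\sqrt s/4$. Now (T2) gives (6).

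Call a row *bad* if its distance from the span of the preceding rows is less than $\sqrt s/4$. By (6), the probability that at least $N/\Lambda$ rows are bad is at most $2^N(16e^{-cN/\Lambda})^{N/\Lambda}$. Since $n\le N^2/\Lambda^3$, this permits a union bound over all $2^n$ sets and all layers.

Let $\Sigma=\frac Ns\sum_{i\in S}u_iu_i^\top$, which is the Gram matrix of the rows divided by $s$. Its principal submatrix on the rows that are not bad has determinant at least $16^{-N}$ and trace at most $N$. If this submatrix has $d$ eigenvalues below $1/\Lambda$, then $-N\log16\le-d\log\Lambda+N$, so $d\le4N/\log\Lambda$. By interlacing, $\Sigma$ has at most $d+N/\Lambda\le5N/\log\Lambda$ such eigenvalues. ∎

### D Proof of Proposition 4

**The estimator.** Put $t_{ji}=c_\tau\langle a_j,u_i\rangle/\tau$, so that $s_{ji}=\operatorname{sgn}(t_{ji}+\langle g_j,u_i\rangle)$. Let
$$\chi_{ji}=\mathbf 1\{|t_{ji}|\le1\},\qquad p=\mathbb E\chi_{ji}\asymp\tau,\qquad m=np\asymp N^{1+\varepsilon/2},\qquad S_j=\{i\in S:\chi_{ji}=1\}.$$
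For a standard normal variable $z$, the Hermite expansion gives
$$\operatorname{sgn}(t+z)=b_0(t)+b_1(t)z+\psi_t(z).$$
Here $b_1(t)=\sqrt{2/\pi}\,e^{-t^2/2}\ge0.48$ for $|t|\le1$. The remainder $\psi_t$ contains only degrees two and higher, and it satisfies $\mathbb E\psi_t^2\le1$ and $|\psi_t(z)|\le2+|z|$. With $e_{ji}=\chi_{ji}\psi_{t_{ji}}(\langle g_j,u_i\rangle)$,
$$v_j:=\sum_{i\in S_j}(s_{ji}-b_0(t_{ji}))u_i=M_jg_j+\sum_{i\in S}e_{ji}u_i,\qquad M_j:=\sum_{i\in S_j}b_1(t_{ji})u_iu_i^\top .$$
Let $\lambda=\beta m/(5N\Lambda)$, and let $\Pi_j$ be the spectral projector of $M_j$ for $[\lambda,\infty)$. Define $\hat g_j(S)$ as the projection of $M_j^+\Pi_jv_j$ onto the ball of radius $2\sqrt N$. This rule is defined for arbitrary data.

**Irregular neurons.** Call $j$ *regular*, and write $I_j=1$, if
$$\textstyle\sum_{i\le n}\chi_{ji}\le\Lambda m,\qquad\max_i|\langle g_j,u_i\rangle|\le\Lambda,\qquad|g_j|\le2\sqrt N .$$
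This does not depend on $S$, and $\mathbb P(I_j=0)=o(1)$. By the Cauchy–Schwarz inequality, the irregular neurons contribute $o(N^2)$ to the expected error.

**Regular neurons with few points.** Let $G$ be the Gram matrix of the $u_i$. By (b),
$$\max_i\sum_{i'}G_{ii'}^2\le\|G\|\le Cn\Lambda/N .\tag{7}$$
The standard bivariate normal density with correlation $\rho$, divided by the product of its marginals, equals
$$(1-\rho^2)^{-1/2}\exp\frac{2\rho zz'-\rho^2(z^2+z'^2)}{2(1-\rho^2)} .$$
After averaging over $z\mapsto-z$, this is $1+O(\rho^2)$ on $[-1,1]^2$ for $|\rho|\le\frac12$. Hence
$$\mathbb E\chi_{ji}\chi_{ji'}=p^2\big(1+O(G_{ii'}^2)\big),\qquad i\ne i'.\tag{8}$$

Let $Z_j=I_j(\chi_j-p\mathbf 1)(\chi_j-p\mathbf 1)^\top$. Then $\|Z_j\|\le2\Lambda m$ and $\mathbb EZ_j\preceq\operatorname{Cov}(\chi_j)$. Bounding row sums by (7) and (8) gives $\|\mathbb EZ_j\|\le p+Cpm\Lambda/N$. By (T3), $\mathbb E\|\sum_jZ_j\|\le C\Lambda^2m$. For every $S$,
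$$\sum_jI_j(|S_j|-p|S|)^2=\mathbf 1_S^\top\Big(\sum_jZ_j\Big)\mathbf 1_S\le n\Big\|\sum_jZ_j\Big\| .$$
If $|S|\ge\beta n$, each regular $j$ with $|S_j|<\beta m/2$ contributes at least $\beta^2m^2/4$ to the left side. The number of such $j$, maximized over $S$, thus has expectation at most $C\Lambda^2/(\beta^2p)=o(N)$. Each has squared error at most $16N$, so together they contribute $o(N^2)$.

**The remaining neurons.** For regular $j$, the projection onto the ball does not increase the error. Hence
$$|\hat g_j(S)-g_j|^2\le|(I-\Pi_j)g_j|^2+\lambda^{-2}\Big|\sum_{i\in S}e_{ji}u_i\Big|^2.\tag{9}$$

If $|S_j|\ge\beta m/2$, then $I-\Pi_j$ has rank at most $5N/\log\Lambda$ by (c). Fix $S$ and all $a_j$. The sum of $|(I-\Pi_j)g_j|^2$ over all $j$ with $|S_j|\ge\beta m/2$ is then a chi-squared variable $H_S$ with at most $d=5N^2/\log\Lambda$ degrees of freedom. Since $\mathbb Ee^{H_S/4}\le2^{d/2}$,
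$$\mathbb E\max_SH_S\le4\log\big(2^n2^{d/2}\big)=o(N^2).$$

For the second term in (9), let $Z_j'=I_j\operatorname{diag}(e_j)\,G\operatorname{diag}(e_j)$. For regular $j$, the vector $e_j$ has at most $\Lambda m$ nonzero entries, each at most $2\Lambda$ in absolute value. So (b) gives $\|Z_j'\|\le C\Lambda^4m/N$.

Because $\psi_t$ has no components of degree below two, $|\mathbb E[e_{ji}e_{ji'}\mid a_j]|\le\chi_{ji}\chi_{ji'}G_{ii'}^2$. Dropping $I_j$ only increases $Z_j'$ in the semidefinite order. Bounding row sums by (a), (7) and (8) gives
$$\|\mathbb EZ_j'\|\le p+Cp^2\max_i\sum_{i'\ne i}|G_{ii'}|^3\le p+Cpm(\Lambda/N)^{3/2}.$$
For every $S$ we have $\sum_jI_j|\sum_{i\in S}e_{ji}u_i|^2=\mathbf 1_S^\top(\sum_jZ_j')\mathbf 1_S\le n\|\sum_jZ_j'\|$. By (T3),
$$\lambda^{-2}\,n\,\mathbb E\Big\|\sum_jZ'_j\Big\|\le\frac{CN^2\Lambda^2}{\beta^2}\left(\frac Nm+\frac{\Lambda^{3/2}}{\sqrt N}+\frac{\Lambda^5}{Np}\right).$$
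This is $o(N^2)$, because $N/m\asymp N^{-\varepsilon/2}$ and $Np\ge cN^\varepsilon$. ∎

### E Proof of Proposition 5

Regard $a$ as the weight vector of a second Gaussian network, and let $T$ be as in Cor. 2.

**The list.** Choose a set $S\subset[n]$. For each $i\in S$, choose the initial segment of a $\tau$-path of the network $a$ at $x_i$ whose output has scalar product at least $\beta r$ with $\phi(x_i)$. In each layer $l_0<l\le L-T$, apply the estimator of Prop. 4, with inputs $y_i^{(l-1)}/\sqrt N$ and signs $y_i^{(l)}$. In all other layers put $\hat g=0$. The list consists of the vectors $c_\tau a+\tau\hat g$ for all these choices. If it has more than $e^P$ elements, replace it by the empty list.

**The event.** Let $\mathcal E$ be the intersection of the following three events.

1. The conclusion of Cor. 2 holds for the network $a$ at every $x_i$. This fails with probability at most $n\exp(-N^\varepsilon)$.

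2. For every $i$, the signals of $x_i$ in the network $\theta$ form a $\tau$-path of $a$. Given the true signal in layer $l-1$, the neurons of $\theta$ and $a$ in layer $l$ disagree on it independently, with probability $\arcsin(\tau)/\pi\le\tau/2$. By the Chernoff bound, this event fails with probability at most $n(L+1)e^{-N\tau/6}$.

3. For every $S$ with $|S|\ge\beta n$, the estimate computed from the true signals satisfies $|\hat g-g|^2\le\delta P$.

To bound the probability of the third event, note that the true signals in layer $l-1$ are independent of the blocks of $a$ and $g$ in layer $l$. We can therefore apply Prop. 4 conditionally whenever those signals satisfy (a)–(c). Restricted to the event of Prop. 3, the maximal error thus has expectation at most
$$L\cdot o(N^2)+(l_0+T+1)N^2=o(P).$$
Markov's inequality now gives $\mathbb P(\mathcal E)=1-o(1)$.

**Conclusion.** On $\mathcal E$, the logarithm of the number of choices is at most
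$$n+nN^{o(1)}(1+N\tau^2)\le N^{1+\varepsilon/2+o(1)}\big(\tau^{-1}+N\tau\big)\le N^{2-\varepsilon/2+o(1)}\le P,$$
so the list is not discarded. Take $S=\{i:\langle f_\theta(x_i),\phi(x_i)\rangle\ge\beta r\}$. By the second event, the true signals are a permitted choice for this $S$. By the third, the resulting element satisfies $|\hat\theta-\theta|^2=\tau^2|\hat g-g|^2\le\delta\tau^2P$. ∎

### F Proof of Theorem 6

We may assume $r>N^\varepsilon$. Put
$$K=e^{12/\varepsilon},\qquad J=\left\lfloor\frac{\log(rN^{-\varepsilon/2})}{\log K}\right\rfloor,\qquad\tau_s=rN^{-1-\varepsilon/4}K^{-s},\quad s=0,\dots,J .$$
All $\tau_s$ satisfy (2) with $\varepsilon/4$ in place of $\varepsilon$. Apply Prop. 5 at each scale with $\beta=\eta/4$ and $\delta=K^{-2}$, using independent noises $\xi_s$ and samples $X_s$. Denote the noisy copies by $a_s$ and the events by $\mathcal E_s$. Define
$$\Theta=\Big\{\theta:\ |\theta|^2\le2P,\quad\frac1J\sum_{s<J}\mathbb P(\mathcal E_s^c\mid\theta)\le K^{-2}\Big\}.$$
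By Markov's inequality, $\gamma(\Theta)\to1$. The set $\Theta$ does not depend on any predictor.

Fix $\phi$, and suppose that $\mathcal B=\{\theta\in\Theta:\operatorname{Cor}(f_\theta,\phi)\ge\eta\}$ has positive measure. From now on, draw $\theta$ from $\gamma(\cdot\mid\mathcal B)$, and draw the $\xi_s$ and $X_s$ independently as before. Let $\mathcal I_s=I(\theta;a_s)$, in nats.

**The first and the last scale.** The relative entropy between Gaussians gives
$$\mathcal I_s=P\log\frac1{\tau_s}+\frac{c_{\tau_s}^2}2\big(\mathbb E|\theta|^2-P\big)-\operatorname{KL}(\operatorname{law}(a_s)\,\|\,\gamma).$$
The middle term is at most $P/2$ in absolute value. The channel $\theta\mapsto a_s$ preserves $\gamma$, so by data processing the relative entropy lies between $0$ and $\log(1/\gamma(\mathcal B))$. Comparing $s=0$ with $s=J$ yields
$$\log\frac1{\gamma(\mathcal B)}\ge PJ\log K-P-(\mathcal I_J-\mathcal I_0).\tag{10}$$

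**One step.** Say that step $s$ *fails* if $\mathcal L(a_s,X_s,\phi)$ contains no vector within squared distance $\delta\tau_s^2P$ of $\theta$. Let $\pi_s$ be the probability of failure.

For $\theta\in\mathcal B$, the inputs with $\langle f_\theta(x),\phi(x)\rangle\ge\eta r/2$ have $\mu$-measure at least $\eta/2$. By Hoeffding's inequality, $\phi$ then satisfies the hypothesis of Prop. 5 with probability $1-o(1)$, uniformly in $\theta$ and $\phi$. The definition of $\Theta$ now gives
$$\frac1J\sum_{s<J}\pi_s\le K^{-2}+o(1).\tag{11}$$

Let $m_s$ be the index of the first suitable list element, or a failure symbol. Let $\hat\theta$ be that element, or $a_s/c_{\tau_s}$ in case of failure. Then $\hat\theta$ is a function of $V=(a_s,X_s,m_s)$, and
$$\mathbb E|\hat\theta-\theta|^2\le\delta\tau_s^2P+2\tau_s^2\,\mathbb E\big[|\xi_s|^2\mathbf 1_{\rm fail}\big]\le\tau_s^2\big(\delta P+2\pi_sP+2\sqrt{2P}\big).$$
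Since $X_s$ is independent of $(\theta,a_s)$, we have $I(\theta;V)\le\mathcal I_s+\log(e^P+1)$. The noise $\xi_{s+1}$ is independent of $(\theta,V)$, and Gaussians maximize entropy at a given second moment. Hence
$$I(\theta;a_{s+1}\mid V)\le\frac P2\log\Big(1+\frac{\mathbb E|\hat\theta-\theta|^2}{P\tau_{s+1}^2}\Big)\le\frac{\mathbb E|\hat\theta-\theta|^2}{2\tau_{s+1}^2}.$$
As $\mathcal I_{s+1}\le I(\theta;V)+I(\theta;a_{s+1}\mid V)$, we obtain
$$\mathcal I_{s+1}-\mathcal I_s\le P\big(\tfrac32+K^2\pi_s+o(1)\big).$$

**Summation.** By (11), $\mathcal I_J-\mathcal I_0\le3PJ$. Moreover, $3J\le\varepsilon\Lambda/4$ and $J\log K\ge\log r-\varepsilon\Lambda/2-\log K$. Inserting these bounds in (10) gives $\log(1/\gamma(\mathcal B))\ge P(\log r-\varepsilon\Lambda)$ for large $N$. ∎

### G Proof of Theorem 7

Write $C_\nu=1-H_2(\nu)$.

**Part (i).** Fix the internal randomness of the algorithm, and assume that it makes exactly $k=\lfloor(1-\varepsilon)k_*\rfloor$ queries. The answer string $y\in\{\pm1\}^k$ then determines the queries and the predictor $\phi_y$.

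We have $\mathbb P(y\mid\theta)=\nu^{z}(1-\nu)^{k-z}$, where $z$ is the number of flipped answers. With probability $1-o(1)$, the realized string satisfies $\mathbb P(y\mid\theta)\le2^{-kH_2(\nu)+k^{2/3}}$. Apply Thm. 6 with $\alpha\varepsilon/2$ in place of $\varepsilon$ and sum over the $2^k$ strings:
$$\mathbb P\big(\operatorname{Cor}(f_\theta,\phi_y)\ge\eta\big)\le o(1)+2^{kC_\nu+k^{2/3}}\,r^{-(1-\varepsilon/2)P}.$$
The right side tends to $0$, because $kC_\nu\le(1-\varepsilon)P\log_2r$. The same holds for $-\phi_y$, and $\eta$ is arbitrary.

**Part (ii).** Let $\mathcal D_t$ denote the first $t$ random examples, and let $\phi_t=\mathbb E[f_\theta\mid\mathcal D_t]$. Write $M_t$ for the value of $\phi_t$ at a fresh random query. In bits,
$$I(\theta;\mathcal D_k)=\sum_{t<k}\Delta_t,\qquad\Delta_t=\mathbb E\,H_2\Big(\frac{1-(1-2\nu)M_t}2\Big)-H_2(\nu).$$
The first term of $\Delta_t$ is the conditional entropy of a fresh label, so $\Delta_t$ is nonincreasing in $t$.

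Fix $\varepsilon'\in(0,1)$ and let $t=\lfloor(1-\varepsilon')k_*\rfloor$. By (i), $\mathbb EM_t^2=\mathbb E\operatorname{Cor}(f_\theta,\phi_t)\to0$. Hence $\Delta_t\to C_\nu$, and
$$I(\theta;\mathcal D_t)\ge t\Delta_t\ge(1-\varepsilon'-o(1))\,C_\nu k_* .$$

Let $k=\lceil(1+\varepsilon)k_*\rceil$, so that $k=N^{2+o(1)}$. Apply (T4) to each of the $LN+r$ neurons, layer by layer. This shows that $k$ queries have at most $(ek/N)^P$ noiseless labelings. Since $r=N^{1-o(1)}$,
$$I(\theta;\mathcal D_k)\le P\log_2(ek/N)=(1+o(1))\,C_\nu k_* .$$
Subtracting the two bounds gives
$$\varepsilon k_*\Delta_k\le(k-t)\Delta_k\le(\varepsilon'+o(1))\,C_\nu k_* .$$
As $\varepsilon'$ is arbitrary, $\Delta_k\to0$.

The function $u\mapsto H_2\big(\frac{1-(1-2\nu)u}2\big)-H_2(\nu)$ is continuous on $[-1,1]$ and positive in the interior. Thus $|M_k|\to1$ in probability, and the Bayes error $\mathbb E(1-|M_k|)/2$ tends to $0$. Further examples cannot increase it. ∎

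### H Proof of Corollary 8

The decoder has at most $2N^{(1-\varepsilon)P}$ possible outputs. Apply Thm. 6 with $\varepsilon/2$ to each of them and to its negative. A union bound gives
$$\mathbb P\big(|\operatorname{Cor}(f_\theta,\phi)|\ge\eta\big)\le o(1)+4N^{-(\varepsilon/2-o(1))P}\to0 .$$

For the converse, round each weight to the nearest multiple of $h=N^{-1-\varepsilon/2}$. With probability $1-o(1)$ all weights lie in $[-\Lambda,\Lambda]$, and then $(1+\varepsilon)\log_2N$ bits per weight suffice.

Fix an input. Consider a neuron with weights $w$, rounded weights $\hat w$, and normalized incoming signal $u$ in the original network. The vector $u$ is independent of $w$, so $\mathbb P(|\langle w,u\rangle|\le h\Lambda)\le h\Lambda$. The rounding errors are independent, centered, and bounded by $h/2$. By Hoeffding's inequality, $\mathbb P(|\langle\hat w-w,u\rangle|>h\Lambda)\le2e^{-2\Lambda^2}$.

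If neither event occurs at any neuron, the two networks have the same signals in every layer. By a union bound, this fails with probability at most $(L+1)N(h\Lambda+2e^{-2\Lambda^2})=o(1)$. ∎
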